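# Optimal Strategy Revision in Potential Games: Which Popularity-Based Costs Lead to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field game model of optimal strategy revision, agents have perfect foresight, do not discount, and pay a quadratic cost for switching strategies. We ask which costs lead them to Nash equilibrium in every potential game. Consider one population with at least four strategies. Let a switch to strategy $j$ carry the weight $1/\varphi(x_j)$, where $x_j$ is the share using $j$ and $\varphi\in C^1[0,1]$ is positive on $(0,1]$. We prove that the time-averaged Nash gap of all solutions from interior initial states vanishes on long horizons, in every potential game, if and only if $\varphi$ is affine and nonconstant. Every other $\varphi$ has a periodic solution in some potential game. The convergence needs no concavity or smallness assumption, and its rates are explicit. Among the Smith, replicator and projection costs and their distributed versions, only the replicator cost on the complete graph converges in all potential games. In regular potential games, its long-horizon limits reach a local maximizer of the potential from almost every initial state. Finally, the choice $\varphi(s)=2+s$ also gives a global exponential turnpike in Jordan's and Shapley's games and in all games $C^1$-close to them.

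## I. Introduction

Population games describe many small agents who repeatedly revise their strategies, and evolutionary dynamics (ED) describe the resulting aggregate motion [2]. A basic theorem of the subject concerns potential games, which include congestion and common-interest games. In these games, every myopic ED with positive correlation and Nash stationarity approaches the set of Nash equilibria [3]. The potential need not be concave, and the protocol need not be tuned to the game.

Barreiro-Gomez and Park [1] replaced myopic revision by optimal revision, using the finite-state mean field games (MFG) of [4]. Their agents maximize a finite-horizon payoff net of a weighted revision cost. Different weights give forward-looking versions of the Smith, replicator and projection dynamics. They asked which protocol is best at reaching equilibrium, and they proved convergence for strongly contractive games with an interior equilibrium. In that class there is no distinction in convergence between the weights their theorem allows. General potential games were not treated.

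Existing MFG theory suggests that convergence should fail there. Undiscounted turnpike theorems typically assume monotonicity [4], allow only a small violation of it [6], or are local [7]. Non-monotone potential MFG can have oscillating solutions [8], and even their variational solutions can fail to converge [9]. Discounting removes this difficulty by turning the Hamiltonian into a Lyapunov function. Hofbauer and Sorger [10] used this idea for perfect foresight dynamics, and Höfer [11] used it to prove that all equilibria of discounted potential MFG on the torus approach the stationary ones. The dissipation in these arguments is proportional to the discount rate, so it vanishes in the model of [1]. Yoshioka [12] introduced replicator-type costs in a discounted model and studied potential games numerically.

We show that the dependence of the revision cost on the population state can supply the missing dissipation, and that very few costs do so. Our contributions are as follows.

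*i)* Among weights given by a function of the popularity of the target strategy, we determine exactly which converge in all single-population potential games with $n\ge4$ strategies (Theorem 1). The rates hold for all solutions, although solutions need not be unique.

*ii)* For general weights we give a sign test, which leaves only a semidefinite borderline case open when the weights are positive (Theorem 2). With Theorem 1, it decides all six models of [1] (Corollary 1).

*iii)* In regular potential games, we prove that the replicator cost selects local maximizers of the potential from almost every initial state (Theorem 3).

*iv)* We prove that one of the convergent costs has a global exponential turnpike near Jordan's and Shapley's games (Theorem 4 and Corollary 2). No smooth uncoupled dynamic on the strategy space makes the equilibrium linearly stable in all games near Jordan's [13]. Anticipatory learning rules were known to stabilize these examples locally [14].

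§II states the problem, §III presents the results, §IV gives examples, and §V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Statement

### A. Population Games

The strategy set $\mathbb S=\{1,\dots,n\}$ is partitioned among $m$ populations of unit mass. We write $i\sim j$ when $i$ and $j$ belong to the same population. The state space $X$ is the product of the $m$ simplices, $\mathbb T$ is its tangent space, and $\Pi$ is the orthogonal projection onto $\mathbb T$. The setting of [1] is $m=1$.

A game is a $C^1$ map $F:X\to\mathbb R^n$. Its *Nash gap*
$$\Gamma(x)=\max_{y\in X}\,(y-x)^\top F(x)$$
is continuous and vanishes exactly at the Nash equilibria. The excess payoff of strategy $i$ is $\hat F_i=F_i-\sum_{k\sim i}x_kF_k$.

**Definition 1.** $F$ is a *potential game* if there is a $C^2$ function $f$ on $X$ with $\nabla f=\Pi F$. □

### B. Optimal Revision and Problem Formulation

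An agent who switches from $i$ to $j\sim i$ at rate $\rho_{ij}$ pays $q_{ij}(x)\rho_{ij}^2/2$ per unit time. We describe the weights by their reciprocals $\omega_{ij}=1/q_{ij}$, with $\omega_{ij}=0$ for forbidden switches and for $i=j$.

Throughout, the $\omega_{ij}$ are $C^1$ on $\operatorname{int}X$. In each population they are positive there on the edges of a connected undirected graph, and they vanish on all other pairs. We call the weights *positive* if $\omega_{ij}$ is $C^1$ and positive on all of $X$ for all distinct $i\sim j$.

By [1, Theorem 1], the optimal protocol is $\rho_{ij}=\omega_{ij}(x)[v_j-v_i]_+$, where
$$\dot x=V(v,x),\qquad \dot v=-H(v,x)-F(x),\tag{1}$$
$$x(0)=x_0,\qquad v(T)=F(x(T)).\tag{2}$$
Here
$$H_i=\tfrac12\sum_j\omega_{ij}(x)[v_j-v_i]_+^2,\qquad V_i=\sum_j(x_j\rho_{ji}-x_i\rho_{ij}).$$
A *solution* means a solution of (1)–(2).

Solutions exist when the $\omega_{ij}$ are $C^1$ on $X$. Indeed, for a given state path, the backward equation has a solution between $(T-t+1)\min F$ and $(T-t+1)\max F$. The forward equation then returns a uniformly Lipschitz path, and Schauder's theorem applies. Without monotonicity, solutions need not be unique (see [21] and §IV).

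The revision cost that the agents pay in total per unit time is
$$K(v,x)=x^\top H(v,x),\qquad\text{and}\qquad \nabla_vK=V,\quad v^\top V=2K.$$
At an interior state, each edge contributes to $K$ a strongly convex function of $v_j-v_i$. Since the graphs are connected,
$$(v-v')^\top\big(V(v,x)-V(v',x)\big)\ge c\|v-v'\|^2,\qquad v,v'\in\mathbb T,\tag{3}$$
with $c>0$ locally uniform in $x\in\operatorname{int}X$. Hence $V(\cdot,x)$ is a bijection of $\mathbb T$, and its inverse is jointly continuous.

**Definition 2.** The weights are *Nash convergent* in $F$ if, for every $x_0\in\operatorname{int}X$,
$$\lim_{T\to\infty}\ \sup_{\text{solutions}}\ \frac1T\int_0^T\Gamma(x(t))\,dt=0.$$
They *cycle* in $F$ if some nonconstant $\tau$-periodic interior path passes through a non-Nash state and is the state trajectory of a solution for every $T\in\{\tau,2\tau,\dots\}$. □

Cycling excludes Nash convergence.

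**Main Problem:** Determine which weights, chosen without knowledge of the game, are Nash convergent in every potential game.

## III. Design of the Revision Cost

Our main result solves this problem for costs given by a function of the popularity of the target strategy. This class contains the Smith cost ($\varphi\equiv1$) and the replicator cost ($\varphi(s)=s$). The proof is in Appendix A.

**Theorem 1.** Let $\omega_{ij}(x)=\varphi(x_j)$ for distinct $i\sim j$, where $\varphi\in C^1[0,1]$ is positive on $(0,1]$. For $m=1$ and any fixed $n\ge4$, the following are equivalent:

(a) the weights are Nash convergent in every potential game;

(b) the weights cycle in no potential game;

(c) $\varphi(s)=a+bs$ with $b\neq0$.

Under (c), for any $m$, $n$ and any potential game $F$, there is a constant $C=C(F,\varphi)$ such that every solution satisfies the following bounds.

*i)* If $a>0$, then for all $x_0\in X$, $T>0$ and $\varepsilon\in(0,1]$,
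$$\big|\{t\in[0,T]:\Gamma(x(t))\ge\varepsilon\}\big|\le C\varepsilon^{-9/2}.$$

*ii)* If $a=0$, then for all $x_0\in\operatorname{int}X$ and $T\ge1$,
$$\frac1T\int_0^T\Gamma(x(t))\,dt\le CT^{-1/6}\Big(1+\frac1T\sum_i\ln\frac1{x_{0,i}}\Big).\qquad\square$$

**Remark 1.** For $a,b>0$, the optimal protocol mixes the Smith protocol with the proportional imitation of Schlag [15]. Any amount of imitation is enough. The bound in *i)* does not depend on the horizon. Every locally uniform limit of the state trajectories as $T\to\infty$ is Lipschitz and inherits such a bound, so it approaches the Nash set as $t\to\infty$. □

### A. Positive Correlation with the True Payoffs

The positive correlation in [1, Proposition 1] relates $\dot x$ to the value vector $v$. It does not control $F^\top\dot x$, the rate of change of the potential. That rate is governed by
$$D(v,x)=\sum_{i,j}x_i[v_j-v_i]_+^2\;\nabla\omega_{ij}(x)^\top V(v,x).\tag{4}$$
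This function depends on the weights alone and is positively homogeneous of degree three in $v$.

**Proposition 1.** Every $C^1$ pair with $\dot x=V(v,x)$ satisfies
$$\dot K=\dot x^\top(\dot v+H)+\tfrac12D.\tag{5}$$
In a potential game, the energy $E=f+K$ therefore satisfies $\dot E=D/2$ along (1).

Suppose that (c) holds, and put $W=\sum_j\varphi(x_j)=na+mb$ and $\mu_j=\sum_{i\sim j}x_i[v_j-v_i]_+$. Then
$$\frac Db\ \ge\ \frac13\sum_j\varphi(x_j)\mu_j^3\ \ge\ \frac{\|V\|_1^3}{24W^2}.\qquad\square\tag{6}$$

*Proof.* Identity (5) is the chain rule for $K=x^\top H$, with $\nabla_vK=\dot x$.

For (6), define $g(s)=\sum_kx_k[s-v_k]_+^2$ separately in each population. Then
$$D/b=\sum_jV_j\,g(v_j)=\sum_{i,j}x_i\rho_{ij}\big(g(v_j)-g(v_i)\big).$$
Fix $j$, and put $d_i=[v_j-v_i]_+$ for $i\sim j$, so that $\rho_{ij}=\varphi(x_j)d_i$. If $d_i>0$, then
$$g(v_j)-g(v_i)=\sum_kx_k\big(d_k^2-[d_k-d_i]_+^2\big)\ge\sum_kx_kd_k\min(d_i,d_k).$$
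Moreover,
$$\sum_{i,k}x_ix_kd_id_k\min(d_i,d_k)=\int_0^\infty\Big(\sum_{i:\,d_i>s}x_id_i\Big)^2ds\ge\int_0^{\mu_j}(\mu_j-s)^2ds=\frac{\mu_j^3}3.$$
This proves the first inequality. The second follows from Jensen's inequality, because $\sum_j\varphi(x_j)\mu_j=\sum_{i,j}x_i\rho_{ij}\ge\|V\|_1/2$. ∎

With constant weights, $D=0$ and the energy is conserved. With affine nonconstant $\varphi$, the energy is strictly monotone whenever the population moves.

### B. General Weights and the Conventional ED Models

The sign of $D$ also gives a test for general weights. The proof is in Appendix B.

**Theorem 2.** *i)* Suppose that the weights are positive and that $D$ has one strict sign on $\{(v,x)\in\mathbb R^n\times X:V(v,x)\neq0\}$. Then they are Nash convergent in every potential game. For each $\varepsilon>0$, the time spent in $\{\Gamma\ge\varepsilon\}$ is bounded uniformly over all horizons and solutions.

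*ii)* Let $m=1$ and $n\ge3$. If $D$ takes both signs on $\mathbb R^n\times\operatorname{int}X$, or vanishes identically there, then the weights cycle in some potential game. □

To avoid a change of sign, the weights must obey a conservation law on the boundary.

**Proposition 2.** Let $m=1$ and $n\ge3$, and let all $\omega_{jk}$ be $C^1$ on $X$. Suppose that deleting strategy $i$ leaves the graph connected, and that the remaining edges have $\omega_{jk}>0$ on the relative interior of the face $\{x_i=0\}$. If $\sum_j\omega_{ij}$ is not constant on this face, then $D$ takes both signs at interior states. □

*Proof.* Choose $\bar x$ in the relative interior of the face, and a direction $\xi$ tangent to the face, with
$$\chi:=\sum_j\nabla\omega_{ij}(\bar x)^\top\xi\neq0.$$
By (3) applied to the face, some values $(z_j)_{j\ne i}$ generate the velocity $\xi$ at $\bar x$ within the face. For small $\delta>0$, set
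$$\eta=\delta^{3/2},\qquad x=(1-\eta)\bar x+\eta e_i,\qquad v_i=-1,\qquad v_j=\delta z_j\ \ (j\ne i).$$
Then $V=\delta\xi+O(\eta)$. The terms of (4) with origin $i$ sum to $\eta\delta(\chi+o(1))$. All other terms are $O(\delta^3)=o(\eta\delta)$. Hence $D$ has the sign of $\chi$. Replacing $\xi$ by $-\xi$ gives the other sign. ∎

In particular, for $m=1$ and $n\ge3$, a $C^1$-open and dense set of positive weights cycle in some potential game.

**Corollary 1.** Let $m=1$ and $n\ge3$, and let $A$ be the adjacency matrix of a connected graph. Consider the models of [1, Corollaries 1 and 2].

*i)* The Smith weights $\omega_{ij}=A_{ij}$ cycle in some potential game.

*ii)* The projection weights $\omega_{ij}=A_{ij}/x_i$ cycle in some potential game.

*iii)* The replicator weights $\omega_{ij}=A_{ij}x_j$ are Nash convergent in every potential game if the graph is complete. Otherwise they cycle in some potential game. □

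*Proof.* We apply Theorem 2 *ii)* for each cycling claim. In case *i)*, $D\equiv0$.

In case *ii)*, $V_i=\sum_jA_{ij}(v_i-v_j)$ and
$$D=-\sum_i\frac{V_i}{x_i}\sum_jA_{ij}[v_j-v_i]_+^2 .$$
Take a vertex $i$ with two neighbors $j,k$. The vector $v=-e_i$ gives $D>0$. The vector $v=e_j-2e_k$ gives $V_i=1$, so $D\to-\infty$ as $x_i\to0$ with the other shares bounded below.

In case *iii)*, the complete graph is covered by Theorem 1 *ii)*. Otherwise, let $i$ be one of two vertices at maximal distance. Deleting $i$ leaves the graph connected, and $i$ has both a neighbor and a non-neighbor. Thus $\sum_jA_{ij}x_j$ is not constant on $\{x_i=0\}$, and Proposition 2 applies. ∎

### C. Equilibrium Selection and Convergence in Cyclic Games

Call $x$ a *rest point* if $\hat F_i(x)=0$ whenever $x_i>0$. A potential game is *regular* if two conditions hold at every rest point: each unused strategy has $\hat F_j\ne0$, and the Hessian of $f$ is nonsingular along the smallest face containing the point.

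A *long-run solution* is a solution of (1) on $[0,\infty)$ with $x(0)\in\operatorname{int}X$ and bounded $K$. The next result is proved in Appendix C.

**Theorem 3.** Consider the replicator weights $\omega_{ij}=x_j$ in a regular potential game. For fixed $x_0\in\operatorname{int}X$, every sequence of solutions with $T\to\infty$ has a subsequence along which $(x,\Pi v)$ converges locally uniformly to that of a long-run solution. Along every long-run solution, $x(t)$ converges to a Nash equilibrium. For Lebesgue-almost every $x_0$, the limit of every long-run solution from $x_0$ is a strict local maximizer of $f$. □

Foresight also helps in games with no potential. An agent can follow a relabeled copy of the population's path at nearly the same revision cost, and this deviation must not be profitable. We use it in the duality computation of [5], [4], [1], in place of the usual comparison with a stationary solution.

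A *relabeling* is a permutation $\sigma$ of $\mathbb S$ that maps each population onto a population. We also write $\sigma$ for the matrix with $\sigma e_i=e_{\sigma(i)}$. The following theorem is proved in Appendix D.

**Theorem 4.** Let the weights be positive, with $0<\omega_0\le\omega_{ij}\le\omega_1$ for distinct $i\sim j$. Let $\sigma$ be a relabeling, and let $0\le\lambda\le\omega_0/\omega_1$. Suppose that $x^*$ is an interior Nash equilibrium, that $x^*-\lambda\sigma x^*$ has positive entries, and that for some $\epsilon>0$,
$$\big(F(x)-F(x^*)\big)^\top(I-\lambda\sigma)(x-x^*)\le-\epsilon\|x-x^*\|^2,\qquad x\in X.\tag{7}$$
Then there are $C,\kappa>0$ such that every solution, for every $x_0\in X$ and $T>0$, satisfies
$$\|x(t)-x^*\|\le C\big(e^{-\kappa t}+e^{-\kappa(T-t)}\big).\qquad\square\tag{8}$$

Strong contractiveness gives (7) with $\lambda=0$. For $\lambda>0$, condition (7) admits games whose equilibrium is unstable under myopic revision.

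## IV. Illustrative Examples

*Coordination game.* Let $m=1$, $n=2$ and $F(x)=x$. Write $\xi=x_1$ and $d=v_1-v_2$, and take $f=(\xi-\frac12)^2$. Under the Smith weights,
$$E=(\xi-\tfrac12)^2+\tfrac12\big((1-\xi)[d]_+^2+\xi[-d]_+^2\big)$$
is conserved. Each level $0<E<1/4$ is a closed orbit that meets the terminal line $d=2\xi-1$. The population can therefore oscillate over arbitrarily long horizons.

Under the replicator weights, $E=(\xi-\frac12)^2+\frac12\xi(1-\xi)d^2$ and
$$\dot E=\tfrac12\xi(1-\xi)\big((1-\xi)[d]_+^3+\xi[-d]_+^3\big).$$
If $\xi(0)\ne\frac12$, then $E$ stays above a positive constant. By Theorem 3 and the fact that $K\to0$ (Appendix C), every long-run solution then converges to a pure equilibrium.

*Jordan's game* [16]. There are three populations with two strategies each. An agent earns one for mismatching the next population, in cyclic order. Thus $F(x)=\sigma x$ for a relabeling $\sigma$, which acts on $\mathbb T$ by $(z_1,z_2,z_3)\mapsto-(z_2,z_3,z_1)$. It follows that $z^\top\sigma z\le\|z\|^2/2$ on $\mathbb T$.

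*Shapley's game* [17]. There are two populations with three strategies each, and $F(x^1,x^2)=(x^2,Px^1)=\sigma x$, where $P$ is the cyclic shift. Since $I+P=-P^2$ on zero-sum vectors, again $z^\top\sigma z\le\|z\|^2/2$ on $\mathbb T$.

*Rock-Paper-Scissors (RPS) game.* With gain $\alpha>0$ and loss $\beta>0$, the payoff is $F(x)=\alpha Px-\beta P^{-1}x$. We take $\sigma=P$. The myopic replicator dynamics spiral away from the equilibrium when $\beta>\alpha$ [2].

**Corollary 2.** The weight $q_{ij}(x)=1/(2+x_j)$ is Nash convergent in every potential game. It also gives (8) in Jordan's game, in Shapley's game, in the RPS game with $\beta<7\alpha$, and in every game sufficiently $C^1$-close to one of these. □

*Proof.* The first claim is Theorem 1 *i)*. For the second, take $\lambda=2/3$ and let $x^*$ be the barycenter, so that $x^*-\lambda\sigma x^*=x^*/3$. For $z\in\mathbb T$, the form $(DF\,z)^\top(I-\lambda\sigma)z$ is at most $-\|z\|^2/6$ in the first two games. In the RPS game it equals $(\beta-7\alpha)\|z\|^2/6$. So Theorem 4 applies.

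Negative definiteness makes $\Pi\,DF$ invertible on $\mathbb T$. A $C^1$-close game therefore has an interior equilibrium near the barycenter, and all the hypotheses persist. ∎

This does not contradict [13]. The agents' forecasts carry information about the other populations' payoffs, so the process is not uncoupled.

## V. Conclusions

Without discounting, convergence of optimal revision in potential games depends on the revision cost. For one population with at least four strategies, a cost $1/\varphi(x_j)$ converges in all potential games exactly when $\varphi$ is affine and nonconstant. Among the conventional models, this singles out the unconstrained replicator cost. A fixed mixture of Smith revision and imitation also converges in three classical examples of cycling.

Some questions remain. The cycling results exhibit nonconvergent solutions and do not say that every solution fails. Theorem 2 leaves open the case of a semidefinite $D\not\equiv0$ that vanishes at some points with $V\neq0$. We do not claim that the exponents in Theorem 1 are optimal. As in [1], agents are assumed to forecast correctly.

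## Appendix

Fix $R>0$ with $R\ge\max_{i,x}F_i(x)-\min_{i,x}F_i(x)$. Let $L>0$ be a common Lipschitz constant, for the norm $\|\cdot\|_1$, of the functions $x\mapsto(y-x)^\top F(x)$ with $y\in X$.

### A. Proof of Theorem 1

The first step shows that a population far from equilibrium must move.

**Lemma 1.** Let the weights be positive, with $\omega_{ij}\ge\omega_0>0$ for distinct $i\sim j$. Every solution, in any game, has the following properties.

*i)* $|v_i-v_j|\le B:=\max\{R,\sqrt{2R/\omega_0}\}$ for $i\sim j$.

*ii)* Let $\ell=2\pi\sqrt{m/(\omega_0\varepsilon)}$. If $t\le T-\ell$ and $\Gamma(x(t))\ge\varepsilon$, then $\int_t^{t+\ell}\|\dot x\|_1\ge\varepsilon/(2L)$. □

*Proof.* *i)* Let $r=\max v_i-\min v_i$ within one population. We have $H_i=0$ at a maximizer and $H_i\ge\omega_0r^2/2$ at a minimizer. Hence $\dot r\ge\omega_0r^2/2-R$ almost everywhere. If $r$ ever exceeded $B$, it would increase from then on, contradicting $r(T)\le R$.

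*ii)* Let $y$ attain $\Gamma(x(t))$, and put $Z=(x-y)^\top v$. By (1) and $v^\top V=2K$,
$$\dot Z=(x+y)^\top H+(y-x)^\top F.$$
With $d_i=\max_{j\sim i}v_j-v_i\ge0$, we have $Z=(y-x)^\top d$. Therefore
$$Z^2\le m\sum_i(x_i+y_i)d_i^2\le\frac{2m}{\omega_0}(x+y)^\top H.$$
If the conclusion failed, then $(y-x)^\top F\ge\varepsilon/2$ on $[t,t+\ell]$, and so
$$\dot Z\ge\frac{\omega_0}{2m}Z^2+\frac\varepsilon2$$
there. The function $\arctan\big(Z\sqrt{\omega_0/(m\varepsilon)}\big)$ would increase by at least $\pi$, which is impossible. ∎

Assume (c). If $a>0$, the weights are positive and Lemma 1 gives $0\le K\le WB^2/2$. If $a=0$, then $b>0$, the energy is nondecreasing, and $K(T)\le WR^2/2$. In both cases $|E(T)-E(0)|$ and $K$ are bounded uniformly over all horizons and solutions. Proposition 1 gives
$$\int_0^T\|\dot x\|_1^3\,dt\le\frac{48W^2}{|b|}\,|E(T)-E(0)|\le C_0.\tag{9}$$

*Proof of i).* By Lemma 1 and Hölder's inequality, each $t\le T-\ell$ with $\Gamma(x(t))\ge\varepsilon$ satisfies
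$$\int_t^{t+\ell}\|\dot x\|_1^3\ge\Big(\frac{\varepsilon}{2L}\Big)^3\ell^{-2}.$$
By (9), the integral of the left side over $t\in[0,T-\ell]$ is at most $\ell C_0$. The set in *i)* thus has measure at most $\ell+C_0(2L\ell/\varepsilon)^3\le C\varepsilon^{-9/2}$.

*Proof of ii).* Let $u_i=v_i-\sum_{k\sim i}x_kv_k$. From (1),
$$\dot x_i=bx_iu_i,\qquad\dot u_i=-\hat F_i-H_i-\sum_{k\sim i}x_kH_k.\tag{10}$$
Jensen's inequality gives $H_i\ge\frac b2[-u_i]_+^2$, so
$$\dot u_i\le R-\tfrac b2[-u_i]_+^2.\tag{11}$$
Since $u_i(T)\ge-R$, it follows that $u_i\ge-B$ on $[0,T]$, where now $B=\max\{R,\sqrt{2R/b}\}$.

Put $U=\sum_i(u_i+B)$ and $\Lambda=\sum_i\ln(1/x_{0,i})$. Integrating $\frac d{dt}\ln x_i=bu_i$ yields
$$\int_0^TU\,dt\le nBT+\Lambda/b.$$

Fix $0<\ell\le T$ and $t\le T-\ell$, and let $y$ attain $\Gamma(x(t))$. By (10), $(y-x)^\top F=y^\top\hat F\le-y^\top\dot u$. The integral of $(y-x)^\top F$ over $[t,t+\ell]$ is therefore at most $U(t)$. Consequently,
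$$\Gamma(x(t))\le\frac{U(t)}\ell+L\int_t^{t+\ell}\|\dot x\|_1.$$
Integrate in $t$, apply (9) with Hölder's inequality, and use $\Gamma\le mR$ on $[T-\ell,T]$. We obtain
$$\int_0^T\Gamma\,dt\le\frac{nBT+\Lambda/b}{\ell}+L\ell\,C_0^{1/3}T^{2/3}+mR\ell.$$
The choice $\ell=T^{1/6}$ proves *ii)*.

*The equivalence.* The two bounds show that (c) implies (a), and (a) implies (b) by Definition 2.

Assume (b). By Theorem 2 *ii)* and Proposition 2, the sum $\sum_{j<n}\varphi(x_j)$ is constant on the face $\{x_n=0\}$. This face has at least three strategies. Hence $\varphi'(s)=\varphi'(s')$ whenever $s,s'>0$ and $s+s'<1$. Any two points of $(0,1)$ can be compared with a common small $s'$, so $\varphi$ is affine. A constant $\varphi$ gives $D\equiv0$, which Theorem 2 *ii)* excludes. This proves (c). ∎

### B. Proof of Theorem 2

*Proof of i).* By Lemma 1 *i)* and Proposition 1, $\int_0^T|D|\,dt=2|E(T)-E(0)|\le C_1$ uniformly. Fix $\varepsilon$, and take $\ell$ from Lemma 1. By compactness, there is $c>0$ such that $|D|\ge c\|V\|_1$ whenever $v$ obeys the bound of Lemma 1 *i)* and $\|V\|_1\ge\varepsilon/(4L\ell)$.

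By Lemma 1 *ii)*, each $t\le T-\ell$ with $\Gamma(x(t))\ge\varepsilon$ then satisfies $\int_t^{t+\ell}|D|\ge c\varepsilon/(4L)$. The time spent in $\{\Gamma\ge\varepsilon\}$ is therefore at most $\ell+4L\ell C_1/(c\varepsilon)$.

*Proof of ii).* We construct a closed trajectory on which $D$ integrates to zero, and then a potential that supports it.

*Step 1: A closed curve.* Choose a smooth embedded curve $\gamma:\mathbb R/\mathbb Z\to\operatorname{int}X$ with nonvanishing velocity. By (3), the equation $V(v^0(s),\gamma(s))=\gamma'(s)$ defines a continuous function $v^0$ with values in $\mathbb T$.

If $D$ takes both signs, then by continuity it does so at two distinct states, and $V\ne0$ at both. Since $\dim X\ge2$, we can choose $\gamma$ to pass through these states in the corresponding directions. By homogeneity, $D(v^0,\gamma)$ then takes both signs.

*Step 2: Smoothing and closing.* For $\delta>0$, choose a smooth periodic $\mathbb T$-valued function $v^\delta$, uniformly within $\delta$ of $v^0$, such that
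$$v^\delta(0)=v^0(0),\qquad(v^\delta)'(0)=-v^0(0)-\Pi H(v^0(0),\gamma(0)).\tag{12}$$
Let $0\le\psi\le1$ be a nonzero smooth function with compact support in $(1-h,1)$. For small $z\in\mathbb T$ and small $\delta\ge0$, let $x^{\delta,z}$ solve
$$x'=V(v^\delta+\psi z,x),\qquad x(0)=\gamma(0).$$

For $\delta=0$, this solution equals $\gamma$ on $[0,1-h]$. Gronwall's inequality gives $\|x^{0,z}-\gamma\|\le C\|z\|\int\psi$ on $[1-h,1]$. Together with (3), this yields
$$z^\top\big(x^{0,z}(1)-\gamma(0)\big)\ge(c-C'h)\|z\|^2\int\psi,$$
where $c$ and $C'$ do not depend on $h$.

Fix $h<c/C'$ and a small $r>0$. For sufficiently small $\delta\in(0,r)$, we still have $z^\top(x^{\delta,z}(1)-\gamma(0))>0$ on the sphere $\|z\|=r$. Brouwer's theorem then gives $z$ with $\|z\|<r$ and $x^{\delta,z}(1)=\gamma(0)$.

We now have a periodic pair with $x'=V(v,x)$, where $v$ is smooth and satisfies (12). As $r\to0$, $x\to\gamma$ in $C^1$ and $v\to v^0$ uniformly. For small $r$, the curve $x$ is therefore embedded with nonvanishing velocity, and any change of sign of $D$ is preserved.

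*Step 3: Balancing the energy.* Let $\theta(s)>0$ be smooth, periodic and equal to one near $s=0$. Introduce time by $ds/dt=\theta(s)$, and replace $v$ by $\theta v$. This preserves $\dot x=V(v,x)$ and (12). The integral of $D$ over one period becomes
$$\int_0^1\theta(s)^2D(v(s),x(s))\,ds.$$
Since the original $D$ takes both signs or is zero, we can choose $\theta$ to make this integral vanish. Denote the new pair again by $(x,v)$, and its period by $\tau$.

*Step 4: The potential.* Define $G(t)=-\dot v-\Pi H(v,x)$. This is a periodic $C^1$ function with values in $\mathbb T$. By (5), $G^\top\dot x=D/2-\dot K$, so $f_0(t)=\int_0^tG^\top\dot x$ is periodic. The symmetric operator
$$N=\frac{\dot G\dot x^\top+\dot x\dot G^\top}{\|\dot x\|^2}-\frac{(\dot G^\top\dot x)\,\dot x\dot x^\top}{\|\dot x\|^4}$$
is continuous and satisfies $N\dot x=\dot G$. Write $\Delta x=x(t')-x(t)$. Two integrations give, uniformly in $t$,
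$$G(t')-G(t)-N(t)\Delta x=o(|t'-t|),$$
$$f_0(t')-f_0(t)-G(t)^\top\Delta x-\tfrac12\Delta x^\top N(t)\Delta x=o(|t'-t|^2).$$
The curve is a $C^1$ embedding, so the distance between $t$ and $t'$ modulo $\tau$ is $O(\|\Delta x\|)$. The two remainders are thus $o(\|\Delta x\|)$ and $o(\|\Delta x\|^2)$.

Whitney's extension theorem [18] states that a continuous second-order jet on a compact set with these uniform remainder bounds is the jet of a $C^2$ function. Hence there is a $C^2$ function $f$ on the affine hull of $X$ with $\nabla f(x(t))=G(t)$.

Let $F=\nabla f$ and $T=k\tau$ for a positive integer $k$. By (12), $v(T)=v(0)=G(0)=F(x(T))$. Adding the scalar $\frac1n\int_t^T\sum_iH_i$ to every entry of $v(t)$ produces a solution of (1)–(2).

Finally, $F(x(0))=v(0)$ is a nonzero element of $\mathbb T$, because $\dot x(0)\ne0$. So the interior state $x(0)$ is not a Nash equilibrium. ∎

### C. Proof of Theorem 3

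We use (10) and (11) with $b=1$. In this case $2K=\sum_ix_iu_i^2$.

For finite-horizon solutions, Appendix A gives a uniform bound on $K$, and $x_i(t)\ge x_{0,i}e^{-Bt}$. Thus $u$ is uniformly bounded on compact time intervals, and the Arzelà–Ascoli theorem proves the first claim.

Now fix a long-run solution. It also satisfies $u_i\ge-B$, since otherwise (11) forces blow-up in finite time.

*Step 1: $K\to0$.* The energy is nondecreasing and bounded, so $D$ is integrable. Since $\mu_j\ge[u_j]_+$, inequality (6) gives $D\ge\frac13\sum_jx_j[u_j]_+^3$. Also $\sum_jx_j[-u_j]_+=\sum_jx_j[u_j]_+$. Hence
$$2K\le\sum_jx_j\big([u_j]_+^2+B[u_j]_+\big)\le C\big(D^{2/3}+D^{1/3}\big).$$
The function $K=E-f(x)$ is uniformly continuous, because $E$ converges and $\dot x$ is bounded. It follows that $K\to0$, and therefore $\dot x\to0$.

*Step 2: Convergence.* The triangle inequality in the $x$-weighted $L^2$ norm gives $\big|\sqrt{2H_i}-[-u_i]_+\big|\le\sqrt{2K}$. So (10) becomes
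$$\dot u_i=-\hat F_i(x)-\tfrac12[-u_i]_+^2+o(1).\tag{13}$$
Suppose that $x(t_k)\to x^*$ with $t_k\to\infty$. The convergence is uniform on $[t_k,t_k+1]$, and $u_i\to0$ on these intervals whenever $x_i^*>0$. Integrating (13) gives $\hat F_i(x^*)=0$, so $x^*$ is a rest point. Regularity makes the rest points isolated, and the limit set is connected. Hence $x(t)\to x^*$.

Let $j$ be unused at $x^*$. If $\hat F_j(x^*)>0$, then (13) contradicts $u_j\ge-B$. By regularity, $\hat F_j(x^*)=-c_j^2/2$ for some $c_j>0$. Thus $x^*$ is a Nash equilibrium.

Moreover, $u_j\to-c_j$. Indeed, by (13), a fixed deviation from $-c_j$ at a sufficiently late time drives $u_j$ to $-\infty$ or to $+\infty$. The first contradicts $u_j\ge-B$. The second contradicts $x_j\le1$, since $\frac d{dt}\ln x_j=u_j$. In particular, $x_j$ decays exponentially.

*Step 3: Linearization.* Let $\mathbb T^*$ be the tangent space of the smallest face containing $x^*$, and let $S$ be the Hessian of $f$ on $\mathbb T^*$. If $S$ has no positive eigenvalue, then $x^*$ is a strict local maximizer, by the second-order sufficient condition. Suppose instead that $S$ has $k\ge1$ positive eigenvalues.

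In the variables $(x,\Pi v)$, system (1) is a $C^1$ vector field, and our solution converges to one of its equilibria. Use local coordinates $z$, centered at that equilibrium, consisting of three groups:

- the unused shares $x_j$;
- the projections $\xi,\eta$ of $x-x^*$ and $v$ onto $\mathbb T^*$;
- the value of each unused strategy relative to a used strategy of its population.

The linearization is block triangular, with diagonal blocks
$$\operatorname{diag}(-c_j),\qquad\begin{pmatrix}0&M\\-S&0\end{pmatrix},\qquad\operatorname{diag}(c_j).$$
Here $M$ equals $\operatorname{diag}(x^*)-x^*x^{*\top}$ within each population, and it is positive definite on $\mathbb T^*$.

The operator $MS$ is diagonalizable, with real eigenvalues $\nu$ and the same signature as $S$. The middle block is therefore diagonalizable, with eigenvalues $\pm\sqrt{-\nu}$. So the stable subspace has dimension $\dim X-k$.

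On the center subspace, the unused shares vanish, the projection to $(\xi,\eta)$ is injective, and $\xi$ lies in the span of the eigenvectors with $\nu>0$. These eigenvectors can be chosen $M^{-1}$-orthogonal, so $\xi^\top S\xi+\eta^\top M\eta$ is positive definite on the center subspace. Finally,
$$E-f(x^*)=\tfrac12\big(\xi^\top S\xi+\eta^\top M\eta\big)+o(\|z\|^2)+O\Big(\sum_{j\text{ unused}}x_j\Big).\tag{14}$$

*Step 4: The convergence is exponential.* We use a standard dichotomy, as in [20]. Assume $z\not\equiv0$. Let $z_s,z_c,z_u$ be the sizes of the stable, center and unstable components in adapted norms. For some $\alpha>0$, almost everywhere,
$$\dot z_s\le-\alpha z_s+o(\|z\|),\qquad\dot z_c=o(\|z\|),\qquad\dot z_u\ge\alpha z_u-o(\|z\|).$$
The ratio $\vartheta=z_u/(z_s+z_c+z_u)$ satisfies $\dot\vartheta\ge\alpha\vartheta(1-\vartheta)-o(1)$, so it tends to $0$ or $1$. The limit $1$ would make $z_u$ grow exponentially, so $\vartheta\to0$. The ratio $\zeta=z_s/(z_s+z_c)$ then satisfies $\dot\zeta\le-\alpha\zeta(1-\zeta)+o(1)$, so it also tends to $0$ or $1$.

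If $\zeta\to0$, the center component dominates and decays more slowly than every exponential. The last term of (14) is then $o(\|z\|^2)$, and $E>f(x^*)$ at late times. This is impossible, since $E$ is nondecreasing with limit $f(x^*)$. Hence $\zeta\to1$, and $z$ decays exponentially.

By the stable manifold theorem [19, Ch. IX], the orbits of a $C^1$ field that converge exponentially to an equilibrium lie in an immersed $C^1$ manifold whose dimension is that of the stable subspace. Here that dimension is less than $\dim X$, so the projection of the manifold to $X$ has measure zero. There are finitely many rest points, which completes the proof. ∎

### D. Proof of Theorem 4

Put $p=x^*-\lambda\sigma x^*$ and
$$r(x)=(I-\lambda\sigma)(x-x^*)=x-\lambda\sigma x-p\in\mathbb T.$$
Let $Q=r(x)^\top v$. By (1),
$$\dot Q=K-\lambda\big[(\sigma V)^\top v-(\sigma x)^\top H\big]+p^\top H-r^\top F.$$
We have $(\sigma V)^\top v=\sum_{i,j}x_i\rho_{ij}(v_{\sigma(j)}-v_{\sigma(i)})$. For distinct $i\sim j$, Young's inequality gives
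$$\rho_{ij}(v_{\sigma(j)}-v_{\sigma(i)})\le\frac{\omega_{\sigma(i)\sigma(j)}}2[v_{\sigma(j)}-v_{\sigma(i)}]_+^2+\frac{\rho_{ij}^2}{2\omega_{\sigma(i)\sigma(j)}}.$$
Multiply by $x_i$ and sum. Since $K=\sum x_i\rho_{ij}^2/(2\omega_{ij})$, the bracket in $\dot Q$ is at most $(\omega_1/\omega_0)K$.

Also $r^\top F(x^*)=0$, because $x^*$ is an interior equilibrium. With (7) and $\lambda\omega_1\le\omega_0$, we obtain
$$\dot Q\ge p^\top H+\epsilon\|x-x^*\|^2\ge c\,\Phi,\qquad\Phi:=\|x-x^*\|^2+\|\Pi v\|^2.$$
The constant $c$ is positive because the entries of $p$ and the weights are bounded below.

We have $|Q|\le\Phi$, so $\dot Q\ge c|Q|$. Lemma 1 *i)* bounds $Q$ uniformly. Integrating forward from $t$ when $Q(t)>0$, and backward when $Q(t)<0$, gives
$$|Q(t)|\le C\big(e^{-ct}+e^{-c(T-t)}\big).$$
Since $\dot Q\ge c\Phi$, a bound of the same form holds for the integral of $\Phi$ over any unit subinterval of $[0,T]$ containing $t$.

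The pair $(x,\Pi v)$ solves an autonomous equation whose right side vanishes at $(x^*,0)$ and is Lipschitz on the bounded region given by Lemma 1. Hence $|\dot\Phi|\le C\Phi$, and the integral bound gives a pointwise bound on $\Phi(t)$. This proves (8) with $\kappa=c/2$ for $T\ge1$. For $T<1$, it suffices to enlarge $C$. ∎
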